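\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\fr}{frac}

\title{A short proof that countable multi-utilities\\ yield injective monotones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hack, Braun and Gottwald proved that every preorder with a countable
multi-utility has a countable multi-utility made of injective monotones, and
that the preorders with an injective monotone form a class strictly between
those with a countable multi-utility and those with a strict monotone. We give
a short, self-contained proof of this theorem. Earlier arguments first obtain
one injective monotone as the sum of a series, and then permute or perturb the
series to obtain a multi-utility. We remove the second stage: the tails of the
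series already form a multi-utility, and their injectivity follows from this
fact. As a by-product, any preorder with a countable multi-utility can be read
off the decimal digits of one injective monotone. We also separate injective
monotones from countable multi-utilities in a few lines, using the threshold
order $x+1<y$ on the real line.
\end{abstract}

\section{Introduction}

A preordered space $(X,\preceq)$ that is not total has no utility function.
There are two standard substitutes. One is a single function that respects
strict preference, called a \emph{strict monotone} or \emph{Richter--Peleg
function} \cite{richter,peleg}. The other is a family of functions that
together determine the preorder, called a \emph{multi-utility}
\cite{ok,evrenok}. Alcantud, Bosi and Zuanon \cite{abz} showed that a countable
multi-utility can always be replaced by a countable one whose members are
strict monotones. Hack, Braun and Gottwald \cite{hbg} refined this by means of
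\emph{injective monotones}, which give different values to inequivalent points.
Their main theorem \cite[Propositions 1, 5, 6 and 8]{hbg} is that, for every
preordered space,
\begin{equation}\label{main}
\begin{aligned}
&\text{there is a countable multi-utility}\\
\iff\ &\text{there is a countable multi-utility of injective monotones}\\
\implies\ &\text{there is an injective monotone}\\
\implies\ &\text{there is a strict monotone,}
\end{aligned}
\end{equation}
and that neither of the last two implications can be reversed.

The proofs of the equivalence that we know have two stages. In \cite{hbg}, the
indicator functions of the rational level sets of a multi-utility are summed
with geometric weights, and a lemma on lexicographic comparison shows that the
sum is an injective monotone. A multi-utility is then obtained by applying all
transpositions to the list of level sets. The shortest argument we know is that
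of Covington and Miller \cite[Theorems 3.3 and 3.6]{cm}, given for Borel
partial orders. It uses the same series in the first stage, and in the second
it adds each indicator function in turn to the sum.

Here, we keep the series of \cite{hbg} and dispense with the second stage. Two
distinct reals are separated by infinitely many rationals, so nothing is lost
when finitely many level sets are discarded. It follows that the tails of the
series, from any index onwards, form a multi-utility. Each tail determines all
the later ones, and is therefore injective up to equivalence.

Section \ref{sec:example} shows the idea on an example. Section
\ref{sec:injective} contains the definitions and settles the last implication
in \eqref{main} (Proposition \ref{prop:strict}). Section \ref{sec:multi} proves
the rest of the theorem (Propositions \ref{prop:tails} and
\ref{prop:threshold}), and Section \ref{sec:discussion} compares the proof with
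earlier ones. The appendix covers upper semicontinuity. No result from the
cited papers is used in our proofs.

\section{Example: the uncertainty preorder in digits}\label{sec:example}

For a probability distribution $p$ on three points, let $u_i(p)$ be minus the
sum of its $i$ largest entries. The uncertainty preorder studied in \cite{hbg}
puts $p$ below $q$ when $u_1(p)\le u_1(q)$ and $u_2(p)\le u_2(q)$. List all the
questions ``is $u_i\ge r$?'' with $i\in\{1,2\}$ and $r$ rational, and record
the answers for $p$, with $1$ for yes and $0$ for no, as the decimal digits of
a number $c(p)$. Suppose the list begins with
\[
u_1\ge-0.55,\qquad u_2\ge-0.85,\qquad u_1\ge-0.7 .
\]
For the incomparable pair $p=(0.6,0.2,0.2)$ and $q=(0.5,0.4,0.1)$ from
\cite{hbg}, we get
\[
c(p)=0.011\ldots\ <\ 0.101\ldots=c(q).
\]
Deleting the first digit after the decimal point reverses the inequality, since
$0.11\ldots>0.01\ldots$. Thus $c$ and its shift together detect that $p$ and
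$q$ are incomparable. We will see that some shift detects every failed
comparison.

\section{Injective monotones}\label{sec:injective}

Throughout, $\preceq$ is a \emph{preorder} on a set $X$, that is, a reflexive
and transitive relation. We write $x\sim y$ when $x\preceq y$ and $y\preceq x$,
and $x\prec y$ when $x\preceq y$ but not $y\preceq x$. Countable sets may be
finite.

\begin{definition}[Monotones]
A function $f:X\to\mathbb R$ is a \emph{monotone} if $f(x)\le f(y)$ whenever
$x\preceq y$. A monotone is \emph{strict} if $f(x)<f(y)$ whenever $x\prec y$,
and \emph{injective} if $f(x)=f(y)$ holds only when $x\sim y$.
\end{definition}

The relation between the last two notions is elementary. We follow the
cardinality argument of \cite[Proposition 1]{hbg}.

\begin{proposition}\label{prop:strict}
Every injective monotone is strict. Some preordered space has a strict monotone
but no injective monotone.
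\end{proposition}

\begin{proof}
If $f$ is an injective monotone and $x\prec y$, then $f(x)\le f(y)$ and
$f(x)\ne f(y)$. For the second claim, order the power set
$\mathcal P(\mathbb R)$ by equality. No pair satisfies $x\prec y$, so constant
functions are strict monotones. An injective monotone would be an injection of
$\mathcal P(\mathbb R)$ into $\mathbb R$, contrary to Cantor's theorem.
\end{proof}

An example with only continuum many points is given in
\cite[Proposition 2]{hbgclass}.

\section{Relating injective monotones to multi-utilities}\label{sec:multi}

A \emph{multi-utility} is a family $V$ of real-valued functions on $X$ such
that $x\preceq y$ holds exactly when $v(x)\le v(y)$ for every $v\in V$. In
other words, its members are monotones, and whenever $x\not\preceq y$ one of
them satisfies $v(y)<v(x)$. The next proposition gives the equivalence in
\eqref{main}, whose other direction is trivial, and also the existence of an
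injective monotone.

\begin{proposition}\label{prop:tails}
If $(X,\preceq)$ has a countable multi-utility, then there are injective
monotones $c_0,c_1,\ldots$ such that $(c_k)_{k\ge m}$ is a multi-utility for
every $m\ge0$.
\end{proposition}

\begin{proof}
Let $V$ be a countable multi-utility; adding a constant function, we may assume
it is nonempty. Enumerate $V\times\mathbb Q$ as $(v_n,r_n)_{n\ge0}$. Put
$a_n(x)=1$ if $v_n(x)\ge r_n$ and $a_n(x)=0$ otherwise, and define
\begin{equation}\label{def}
c_k(x)\coloneqq 0.a_k(x)\,a_{k+1}(x)\ldots
=\sum_{j\ge0}10^{-j-1}a_{k+j}(x)\ \in\ [0,\tfrac19].
\end{equation}
Each $a_n$ is a monotone, hence so is each $c_k$.

Fix $m$. If $x\not\preceq y$, then $v(y)<v(x)$ for some $v\in V$. Infinitely
many rationals lie between these values, so some $k\ge m$ has
$v_k(y)<r_k<v_k(x)$. Then $a_k(y)=0$ and $a_k(x)=1$, so
$c_k(y)<0.1\le c_k(x)$. Thus $(c_k)_{k\ge m}$ is a multi-utility.

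Finally, $c_{k+1}$ is the fractional part of $10c_k=a_k+c_{k+1}$. So
$c_m(x)=c_m(y)$ implies $c_k(x)=c_k(y)$ for all $k\ge m$. As these functions
form a multi-utility, $x\sim y$.
\end{proof}

The proof shows that $c_0$ alone carries the whole preorder. We record this,
although it is not needed for \eqref{main}. Write
$\fr(t)=t-\lfloor t\rfloor$.

\begin{proposition}\label{prop:single}
A preordered space $(X,\preceq)$ has a countable multi-utility if and only if
it has an injective monotone $c$ such that, for all $x,y\in X$,
\[
x\preceq y\iff \fr\big(10^kc(x)\big)\le\fr\big(10^kc(y)\big)
\quad\text{for all integers }k\ge0 .
\]
\end{proposition}

\begin{proof}
Given a countable multi-utility, take $c=c_0$ from \eqref{def}, so that
$\fr(10^kc)=c_k$. Conversely, the displayed condition says that the functions
$\fr(10^kc)$ form a countable multi-utility.
\end{proof}

It remains to show that an injective monotone does not guarantee a countable
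multi-utility. The standard example of a semiorder \cite{luce}, made reflexive,
suffices.

\begin{proposition}\label{prop:threshold}
On $\mathbb R$, let $x\preceq y$ if $x=y$ or $x+1<y$. This preorder has an
injective monotone but no countable multi-utility.
\end{proposition}

\begin{proof}
The relation is reflexive and transitive, and the identity is an injective
monotone. Let $V$ be a multi-utility and $t\in\mathbb R$. Since
$t-1\not\preceq t$, there are $v\in V$ and $r\in\mathbb Q$ with
$v(t)<r<v(t-1)$. Every $s>t$ satisfies $t-1\preceq s$, and hence $v(s)>r$.
Therefore
\[
t=\max\{s\in\mathbb R\mid v(s)<r\}.
\]
So every real number is determined by a pair in $V\times\mathbb Q$, and $V$ is
uncountable.
\end{proof}

A utility function is a multi-utility with one member, so this example also has
no utility function, which recovers \cite[Proposition 1(ii)]{hbg}. Propositions
\ref{prop:strict}, \ref{prop:tails} and \ref{prop:threshold} together prove
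\eqref{main} and the failure of both converses.

\section{Discussion}\label{sec:discussion}

\paragraph{The series.}
Geometric sums of indicator functions are classical in utility theory
\cite{mehta,ok}, and their use for injective monotones is due to \cite{hbg}. Up
to a constant factor, $c_0$ is the function constructed there, with ratio
$1/10$. Taking fractional parts is the usual way of extracting digits. Our
contribution is the observation that the shifts of this one function form the
required multi-utility.

This reverses the order of the argument. In \cite{hbg}, injectivity comes
first, through Lemmas 1--3, and the multi-utility needs a separate construction
by transpositions. The approach through limits of partial orders in
\cite[Theorem 1]{hbgdim} also relies on the first of these lemmas. Covington
and Miller \cite{cm} replace the transpositions by functions of the form
$a_n+c_0$, in our notation; a similar perturbation appears in
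\cite[Proposition 4]{hbg}. On their route one shows that $c_0$ is injective,
forms the new family, and shows that it is again injective and that it
represents the order. In Proposition \ref{prop:tails} there is one formula, and
only leading digits are ever compared. The multi-utility property is checked
first, and it gives the injectivity of all members at once. The saving over
\cite{cm} is thus one of two already short stages.

\paragraph{The counterexample.}
The example in \cite[Proposition 8]{hbg} is a two-level order on
$[0,1]\cup[2,3]$. It is analysed through a characterization of countable
multi-utilities by separating families, quoted from earlier work. Proposition
\ref{prop:threshold} shares its principle, namely that uncountably many pairs
each need a level set of their own. Here the level set reveals its pair through
a maximum, and no characterization is needed. Counting with rationals in this
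way goes back to Debreu's treatment of the lexicographic plane \cite{debreu},
and countability conditions on borderline pairs are familiar in the theory of
semiorders \cite{bp}. We claim no novelty for the order itself.

\paragraph{Limitations.}
The family $(c_k)$ is infinite even when $V$ is finite. This cannot be avoided
in general, because some partial orders have a finite multi-utility but no
finite one made of strict monotones \cite{hbgdim}. Also, \eqref{def} is still
an infinite sum, so we do not answer the request in \cite{hbg} for injective
monotones that are practical in specific applications.

\appendix
\section{Appendix: semicontinuity}

A real-valued function $f$ on a topological space is \emph{upper
semicontinuous} if $\{x\mid f(x)<t\}$ is open for every real $t$. The following
recovers the semicontinuous versions of Proposition \ref{prop:tails} found in
\cite[Proposition 11(ii) and (iii)]{hbg}.

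\begin{proposition}
Let $X$ carry a topology. If all members of the countable multi-utility $V$ are
upper semicontinuous, then so are the functions $c_k$ in \eqref{def}.
\end{proposition}

\begin{proof}
Suppose $c_k(x)<t$, and choose $N\ge1$ with $c_k(x)+10^{-N}<t$. Let $W$ be the
intersection of the open sets $\{y\mid v_n(y)<r_n\}$ over those $n$ with
$k\le n<k+N$ and $a_n(x)=0$, with $W=X$ if there are none. Then $W$ is an open
neighbourhood of $x$. For $y\in W$, each of the first $N$ digits of $c_k(y)$ is
at most the corresponding digit of $c_k(x)$, and the remaining digits
contribute less than $10^{-N}$. Hence $c_k(y)<t$.
\end{proof}

\end{document}
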